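# Frame variation and the error exponent of PCM with offsets and linear reconstruction

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study PCM quantization of finite frame expansions in $\mathbb R^d$ when each coefficient is shifted by a fixed offset before rounding and reconstruction is linear. The offsets and reconstruction vectors may depend on the frame, but not on the signal. Fix the dimension and the quantizer. For every normalized frame of size $N$ whose lower frame bound is at least a fixed multiple of $N$, we determine the least possible error on the unit ball up to a factor $N^{o(1)}$. The answer is a formula in the frame variation $\sigma$, which was introduced for Sigma-Delta ($\Sigma\Delta$) quantization. In particular, every normalized tight frame admits such a scheme with worst-case error $N^{-1+o(1)}\sqrt{1+\sigma}$, whereas the basic $\Sigma\Delta$ estimate has order $N^{-1}(1+\sigma)$. For uniformly random frames, the optimal mean squared error (MSE) is $N^{-1-1/(d-1)+o(1)}$ with high probability. For harmonic frames, an explicit one-bit scheme has error $O(d^2/N)$. The reconstruction vectors are in general not the canonical dual frame.**

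***Index Terms*— PCM, dither, finite frames, frame variation, Radon transform.**

## I. Introduction

A finite frame $F=\{e_n\}_{n=1}^N$ describes a signal $x\in\mathbb R^d$ by the real numbers $\langle x,e_n\rangle$. The simplest way to digitize them is pulse code modulation (PCM), which rounds each number separately and so needs no memory. The simplest decoders are linear. This paper asks how accurate the two can be together.

We consider the schemes
$$q_n=Q(\langle x,e_n\rangle-\tau_n),\qquad \widetilde x=\sum_{n=1}^Nq_ng_n,\tag{1}$$
where $Q$ is a fixed scalar quantizer. The *offsets* $\tau_n\in\mathbb R$ and the vectors $g_n\in\mathbb R^d$ are arbitrary, but are chosen before the signal is seen.

### A. PCM, $\Sigma\Delta$, and redundancy

Benedetto, Powell, and Yılmaz [1] proved that first order $\Sigma\Delta$ quantization with step size $\delta$, applied to a normalized tight frame in the order $p$, satisfies
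$$\|x-\widetilde x\|\le\frac{\delta d}{2N}\big(\sigma(F,p)+2\big).\tag{2}$$
Here $\sigma(F,p)$ is the frame variation, and $x$ must not overload the quantizer. Bounded variation thus gives MSE $O(1/N^2)$. They compared this with the order $1/N$ that Bennett's white noise assumption [2] predicts for PCM, and they stressed that the assumption can fail.

Rigorous work on linearly reconstructed PCM has concentrated on the canonical dual frame. Independent subtractive dither gives the white noise rate [3]. Without dither, the assumption has been examined as $\delta\to0$ [4], while for fixed $\delta$ the error need not tend to zero [5], [6].

For arbitrary decoders, counting quantization cells shows that the MSE is at least of order $1/N^2$ [7], [8]. Consistent reconstruction, which is nonlinear, attains this order for random frames with uniform noise [9]. These results do not locate the best scheme (1) between $1/N$ and $1/N^2$.

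### B. Designed offsets

Coordinated thresholds are known to help in related problems. Stratified sampling and half-space discrepancy give the rate $N^{-1/2-1/(2d)}$ for approximation by $N$ threshold functions [10], [11]. For lower bounds in those problems, see [12], [13]. Correlated thresholds are also used in distributed mean estimation [14].

For bandlimited functions, crossings with a sinusoid determine the signal [15]. Cvetković, Daubechies, and Logan [16] decode such crossings by local interpolation, with error inversely proportional to the sampling rate.

In (1), the directions $e_n$ are prescribed, they may be very irregular, and each is used only once. We know of no earlier determination of the optimal exponent in this setting.

### C. Overview of the paper and main results

Section II defines the quantity
$$R(F)=\min_{\|b\|=1}\ \max_{G\subseteq F}\ \frac{\sum_{e\in G}|\langle e,b\rangle|}{\sqrt{1+\sigma(G)}},\tag{3}$$
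where $\sigma(G)$ is the least variation of the subfamily $G$. Our main result, Theorem II.3, says that the optimal error of (1) on the unit ball is $N^{o(1)}/R(F)$, both in the worst case and in root mean square. It holds for fixed $d$ and $Q$, and for all normalized frames with lower frame bound at least a fixed multiple of $N$.

Section III proves the upper bound. Section IV proves the lower bound, with no restriction on the size of the $g_n$.

Section V evaluates $R(F)$. For frames as above that are evenly spread over an $m$-dimensional set, the optimal MSE is $N^{-1-1/m+o(1)}$. Section VI gives the explicit scheme for harmonic frames and compares our bounds with (2).

## II. Background

### A. Frames and PCM

Fix $d\ge2$, $K\in\mathbb N$, and $\delta,\alpha>0$. The $2K$-level midrise quantizer is
$$Q(t)=\frac\delta2\sum_{|k|<K}\operatorname{sgn}(t-k\delta),\qquad \operatorname{sgn}0=1.$$
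A family $F=\{e_n\}_{n=1}^N$ of unit vectors, possibly with repetitions, is *admissible* if
$$\forall x\in\mathbb R^d,\qquad \sum_n\langle x,e_n\rangle^2\ge\alpha N\|x\|^2 .$$
Normalized tight frames are admissible with $\alpha=1/d$.

Let $\mathbb B$ be the closed unit ball, and define
$$E_\infty(F)=\inf\sup_{x\in\mathbb B}\|x-\widetilde x\|,\qquad E_2(F)^2=\inf\frac1{|\mathbb B|}\int_{\mathbb B}\|x-\widetilde x\|^2dx .$$
Both infima are over all schemes (1).

### B. Frame variation

**Definition II.1** ([1]). *The variation of a finite family $G=\{e_n\}_{n=1}^M$ in the order $p$ is*
$$\sigma(G,p)=\sum_{n=1}^{M-1}\|e_{p(n)}-e_{p(n+1)}\|.$$

We write $\sigma(G)=\min_p\sigma(G,p)$ and define $R(F)$ by (3), with $G$ ranging over the nonempty subfamilies. By the triangle inequality, passing to a subfamily does not increase $\sigma$. For admissible $F$, taking $G=F$ and using $1+\sigma(F)\le2N$ gives
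$$\alpha\sqrt{N/2}\le\frac{\alpha N}{\sqrt{1+\sigma(F)}}\le R(F)\le N.\tag{4}$$

**Lemma II.2.** *Let $\mathcal P_0=\{G\},\mathcal P_1,\dots,\mathcal P_j$ be successively finer partitions of $G$, the last into singletons. If $\mathcal P_i$ has $n_i$ cells, each of diameter at most $D_i$, then $\sigma(G)\le\sum_{i=1}^jn_iD_{i-1}$.*

*Proof:* Order $G$ so that every cell is a consecutive run. Fewer than $n_i$ consecutive pairs are first separated by $\mathcal P_i$, and each such pair lies in one cell of $\mathcal P_{i-1}$. ∎

**Theorem II.3.** *For every $\varepsilon>0$ there is $N_0=N_0(d,K,\delta,\alpha,\varepsilon)$ such that every admissible frame of size $N\ge N_0$ satisfies*
$$\frac{N^{-\varepsilon}}{R(F)}\le E_2(F)\le E_\infty(F)\le\frac{N^{\varepsilon}}{R(F)}.$$

This follows from Theorems III.3 and IV.1 on taking $\eta$ small.

### C. Tools and conventions

We use three standard results.

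- *Tverberg's theorem* [17]. Any family of at least $(D+1)(T-1)+1$ points in $\mathbb R^D$ can be partitioned into $T$ parts whose convex hulls have a common point.
- *Hoeffding's inequality* [18]. Suppose that $H$ independent random variables each take values in an interval of length $a$. Their average deviates from its mean by more than $u$ with probability at most $2e^{-2Hu^2/a^2}$.
- *The Fourier slice theorem.* For a Schwartz function $\psi$, let $\mathcal R\psi(e,t)$ be its integral over the hyperplane $\langle x,e\rangle=t$. The Fourier transform of $\mathcal R\psi(e,\cdot)$ at $\omega$ is $\widehat\psi(\omega e)$. Our Fourier kernel is $e^{-2\pi i\omega t}$.

In Sections III and IV we fix $0<\eta<1/10$ and put
$$B=\lceil N^\eta\rceil,\qquad r_j=B^{-j}.$$
Constants in $\lesssim$ and $O(\cdot)$ may depend on the fixed parameters, including $\eta$, and on orders of differentiation and decay. They never depend on $N$, $F$, or the scheme. We assume throughout that $N$ is large in terms of the fixed parameters. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$.

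## III. Upper bounds

The plan is to build a linear function from about $B$ smoothed steps, each of these from about $B$ sharper steps, and so on, down to single quantizers. The steps necessarily come from different frame vectors. Tverberg's theorem lets us weight them so that they act, to high order, as if they had the same distribution of directions. Its use for matching linear statistics on disjoint groups has a precedent in quantum coding [19].

### A. Refinable dither densities

**Lemma III.1.** *Let $\ell=\lceil2/\eta\rceil$. There are an integer $T$ with $B\le T\lesssim B$ and probability densities $\varphi_j$, $j\ge0$, supported in $|t|\lesssim r_j$, such that the functions $Q_j=Q*\varphi_j$ have the following properties.*

*(a) $Q_j(t)=\sum_{k\in\mathcal K_j}a_{j,k}\,Q_{j+1}(t-kr_{j+1})$. Here $\mathcal K_j\subset[-T,T]$ is a set of at most $T$ integers, $0\le a_{j,k}\le1/B$, and $\sum_ka_{j,k}=1$.*

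*(b) $\|Q_j^{(\ell)}\|_\infty\lesssim r_j^{-\ell}$ for $j\ge1$.*

*(c) $\|Q_0'\|_\infty\lesssim1$, and $Q_0(t)=\kappa t$ on $[-1,1]$ with $\kappa\gtrsim1$.*

*Proof:* Let $\beta$ be the $\ell$-fold convolution of $\mathbf 1_{[0,1]}$, and set $\varphi_j(t)=B^j\beta(B^jt)$ for $j\ge1$. The B-spline refinement equation gives (a) for $j\ge1$, with
$$\sum_ka_{j,k}z^k=B^{-\ell}(1+z+\dots+z^{B-1})^\ell .$$
Also, $Q_j^{(\ell)}$ is $r_j^{-\ell}$ times an $\ell$th difference of $Q$, which gives (b).

Let $W=\lceil K\delta\rceil+1$, and let $\varphi_0$ be the average of $\varphi_1(t-k/B)$ over $-WB-\ell\le k\le WB$. Then (a) holds for all $j$ with $T=(2W+\ell+1)B$.

The density $\varphi_0$ is even. Since the integer translates of $\beta$ sum to one, $\varphi_0\le c:=B/(2WB+\ell+1)$, with equality on $[-W,W]$. Thus $Q_0$ is odd, and $Q_0'(t)=\delta\sum_{|k|<K}\varphi_0(t-k\delta)$ gives (c) with $\kappa=(2K-1)\delta c$. ∎

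### B. Recovering one linear functional

**Proposition III.2.** *Let $G$ be a family of $M\le N$ unit vectors. There are offsets $\tau_n$, weights $w_n\ge0$, and a vector $v$ in the convex hull of $G$ such that*
$$\sup_{x\in\mathbb B}\Big|\sum_{e_n\in G}w_nQ(\langle x,e_n\rangle-\tau_n)-\langle x,v\rangle\Big|\le N^{5\eta}\,\frac{\sqrt{1+\sigma(G)}}{M}.$$

*Proof:* Order $G$ optimally and put $h=(1+\sigma(G))/M$, so that $1/M\le h\le2$. Let $D$ be the number of monomials of degree less than $\ell$ in $d$ variables, and let $P=2(D+1)T$.

Let $J\ge0$ be the largest integer with $P^JB^3h\le1$, or $J=0$ if there is none. Then $J\le1/\eta$, $P^J\le M$, and $P^{J+1}B^3h>1$. Since $P\lesssim B$,
$$B^{-J}\lesssim P^{-J}\lesssim B^4h.\tag{5}$$

*Step 1: Good blocks.* Take $\lfloor M/P^J\rfloor$ disjoint runs of $P^J$ consecutive vectors, and call them blocks of level $0$. Split each block of level $j<J$ into $P$ equal runs, its children, which have level $j+1$.

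Blocks of level $J$ are singletons and are declared *good*. A block of level $j<J$ is good if its diameter is at most $r_{j+2}$ and at least half of its children are good.

At level $j<J$ there are at least $MP^{j-J}/2$ blocks, and their diameters sum to at most $Mh$. Their mean diameter is therefore at most $2hP^{J-j}\le2r_{j+3}$. By Markov's inequality, the proportion $\theta_j$ of blocks that are not good satisfies $\theta_j\le2/B+2\theta_{j+1}$. Hence $\theta_0\le2^{J+1}/B\le1/2$. The number $H$ of good blocks of level $0$ thus satisfies
$$H\ge M/(4P^J)\ge Mh/8.\tag{6}$$

*Step 2: Weights on a good block.* For each good block $U$ of level $j$, we construct weights $w_n\ge0$ with sum one, shifts $|s_n|\lesssim r_j$, and a probability measure $\nu_U$ on $U$. For all $x\in\mathbb B$ and $t\in\mathbb R$ they will satisfy
$$\sum_{e_n\in U}w_nQ_J(\langle x,e_n\rangle-s_n-t)=\int Q_j(\langle x,e\rangle-t)\,d\nu_U(e)+O(B^{-\ell}),\tag{7}$$
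$$\sum\big\{w_n:\ |\langle x,e_n\rangle-s_n-t|\le r_J\big\}\lesssim B^{j-J}.\tag{8}$$
We use downward induction. There are at most $1/\eta$ levels, so the constants remain bounded. For $j=J$, take weight one, shift zero, and the point mass.

For $j<J$, the block $U$ has at least $(D+1)T$ good children $V$, with data $w_n^V,s_n^V,\nu_V$. Apply Tverberg's theorem to the vectors of moments of degree less than $\ell$ of the measures $\nu_V$. We obtain disjoint groups $\mathcal V_k$, $k\in\mathcal K_j$, and convex weights $\lambda_V$ within each group, such that the measures
$$\nu^k=\sum_{V\in\mathcal V_k}\lambda_V\nu_V$$
all have the same moments of degree less than $\ell$. Let $\nu_U$ be one of them. For $e_n\in V\in\mathcal V_k$, put
$$w_n=a_{j,k}\lambda_Vw_n^V,\qquad s_n=s_n^V+kr_{j+1}.$$
The remaining vectors receive weight and shift zero.

By induction, the left side of (7) equals
$$\sum_ka_{j,k}\int Q_{j+1}(\langle x,e\rangle-kr_{j+1}-t)\,d\nu^k(e)+O(B^{-\ell}).$$
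Since $U$ has diameter at most $r_{j+1}/B$, Lemma III.1(b) and Taylor's theorem show that each integrand agrees on $U$, up to $O(B^{-\ell})$, with a polynomial in $e$ of degree less than $\ell$. We may therefore replace every $\nu^k$ by $\nu_U$. Lemma III.1(a) then gives (7).

For (8), fix $e_*\in U$. A vector from the group $\mathcal V_k$ can be counted only if $kr_{j+1}=\langle x,e_*\rangle-t+O(r_{j+1})$. This allows $O(1)$ values of $k$, and each contributes $O(B^{-1}B^{j+1-J})$.

*Step 3: Choice of offsets.* Use these weights and shifts on the good blocks of level $0$. Let $\tau_n=s_n+\xi_n$, where the $\xi_n$ are independent with density $\varphi_J$. Let $f(x,t)$ be the average, over those $H$ blocks, of
$$f_U(x,t)=\sum_{e_n\in U}w_nQ(\langle x,e_n\rangle-\tau_n-t).$$
By (7) and Lemma III.1(c),
$$\mathbb Ef(x,t)=\kappa\langle x,v\rangle+O(|t|+N^{-2}),$$
where $v$ is the average of the barycenters of the $\nu_U$.

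A term of $f_U(x,t)$ is nonrandom unless $\langle x,e_n\rangle-s_n-t$ lies within $O(r_J)$ of a jump of $Q$. By (8), $f_U(x,t)$ therefore takes values in an interval of length $O(B^{-J})$.

Let $\gamma=N^{-3}$, and take a $\gamma$-net of $\mathbb B$ with $O(N^{3d})$ points. Hoeffding's inequality, a union bound, (5), and (6) give offsets for which
$$|f(x',\pm\gamma)-\mathbb Ef(x',\pm\gamma)|\lesssim B^{-J}\sqrt{\frac{\log N}H}\lesssim B^4\sqrt{\frac{h\log N}M}$$
at every net point $x'$.

If $\|x-x'\|\le\gamma$, then $f(x',\gamma)\le f(x,0)\le f(x',-\gamma)$, because $Q$ is nondecreasing and the weights are nonnegative. Hence $f(x,0)/\kappa$ is the required sum. ∎

### C. Recovering the signal

**Theorem III.3.** *Every admissible frame of sufficiently large size $N$ satisfies $E_\infty(F)\le dN^{6\eta}/R(F)$.*

*Proof:* Write $R=R(F)$. Let $\mathcal N$ be a $(2N)^{-1}$-net of the unit sphere with $O(N^{d-1})$ points.

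For $b\in\mathcal N$, take a subfamily attaining the maximum in (3). Its vectors with $|\langle e,b\rangle|<1/N$ contribute at most one to the numerator, so we discard them. Sort the others by the sign and dyadic size of $\langle e,b\rangle$. This gives a subfamily $G_b$ and a number $s\in[1/N,1]$ such that $\langle e,b\rangle$ has constant sign and modulus at least $s$ on $G_b$, and
$$s|G_b|\gtrsim R\sqrt{1+\sigma(G_b)}/\log N.$$

By (4), $|G_b|\gtrsim\sqrt N/\log N$. Color $F$ randomly with $d$ colors. By Hoeffding's inequality, some coloring gives every $G_b$ at least $|G_b|/(2d)$ vectors of each color.

Apply Proposition III.2 to the part of $G_b$ of color $i$, and rescale the sum. We obtain offsets on that part, a linear combination $f_{b,i}$ of its quantized coefficients, and a vector $v_{b,i}$, with
$$\sup_{x\in\mathbb B}|f_{b,i}(x)-\langle x,v_{b,i}\rangle|\le1,\qquad |\langle v_{b,i},b'\rangle|\ge N^{-6\eta}R\quad\text{if }\|b'-b\|\le\tfrac1{2N}.\tag{9}$$

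Choose $b_1,\dots,b_d\in\mathcal N$ so that the vectors $v_i=v_{b_i,i}$ maximize $|\det(v_1,\dots,v_d)|$. The maximum is positive, because (9) allows each vector to be chosen outside the span of its predecessors.

Let $b'$ be a unit normal to all of these vectors except $v_i$. Maximality and (9) give $|\langle v_i,b'\rangle|\ge N^{-6\eta}R$. The dual basis therefore satisfies $\|v_i^*\|\le N^{6\eta}/R$.

Set $\widetilde x=\sum_if_{b_i,i}(x)\,v_i^*$. The colors are disjoint, so this is a scheme (1), with $g_n=0$ at unused indices. Its error is at most $\sum_i\|v_i^*\|$. ∎

## IV. Lower bounds

The lower bound also covers nonuniform quantizers and affine decoders. It covers signal-independent random dither as well, since it applies to each realization.

**Theorem IV.1.** *Fix $L\in\mathbb N$, and let $F$ be admissible of sufficiently large size $N$. If $\widetilde x=\sum_nh_n(\langle x,e_n\rangle)$, where each $h_n:\mathbb R\to\mathbb R^d$ is a step function with at most $L$ jumps, then*
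$$\Big(\int_{\mathbb B}\|x-\widetilde x\|^2dx\Big)^{1/2}\gtrsim\frac{B^{-d/2-6}}{R(F)}.$$

As in Roth's method in discrepancy theory [20], we pair the error with an auxiliary function. Ours has integral close to one, but its integral over every hyperplane where $\widetilde x$ jumps is negligible.

### A. Reduction to a test function

Write $R=R(F)$, and let $b$ attain the minimum in (3). After coincident hyperplanes are merged, $\langle\widetilde x,b\rangle$ agrees almost everywhere with
$$f(x)=c_0+\sum_ic_i\mathbf 1[\langle x,u_i\rangle>t_i].$$
The hyperplanes here are distinct, $u_i=e_{n(i)}$, and each $n$ equals $n(i)$ for at most $L$ indices $i$. Put $\Delta=\|\langle\cdot,b\rangle-f\|_{L^2(\mathbb B)}$. It suffices to bound $\Delta$ below, and we may assume $\Delta\le1$.

Regard $z_i=(u_i,t_i)$ as a point of $Z=S^{d-1}\times\mathbb R\subset\mathbb R^{d+1}$. For an even function $\Phi$ on $Z$, meaning $\Phi(-z)=\Phi(z)$, define
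$$\mu(\Phi)=\sum_ic_i\langle u_i,b\rangle\Phi(z_i).$$
If $\psi$ is smooth and supported in the interior of $\mathbb B$, integration by parts gives
$$\Big|\int\psi-\mu(\mathcal R\psi)\Big|=\Big|\int(\langle x,b\rangle-f)\,\partial_b\psi\Big|\le\Delta\,\|\partial_b\psi\|_2.\tag{10}$$

The coefficients $c_i$ may be arbitrarily large. The following lemma, proved in Appendix I, shows that negligible errors in $\mathcal R\psi$ are nevertheless harmless.

**Lemma IV.2.** *If $\Phi\in C^1(Z)$ is even and supported in $|t|\le1/10$, then $|\mu(\Phi)|\lesssim N^2\|\Phi\|_{C^1}$.*

### B. Thin sets of hyperplanes

In this section, put $\Lambda=B^\eta$ and $J=\lceil3/\eta\rceil$. Then
$$\Lambda\ge N^{\eta^2},\qquad\Lambda^{2J}\le B^7,\qquad(B/\Lambda^2)^J\ge N^2.$$
A *cube of level $j$* is a half-open cube of the grid $r_j\mathbb Z^{d+1}$, and $kI$ denotes the concentric $k$-fold dilate of a cube $I$. Let $X=\{\pm z_i:|t_i|\le1\}$, so that $|X|\le2LN$.

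**Lemma IV.3.** *There is a decomposition $X=X_1\cup\dots\cup X_J$ with the following properties.*

*(a) Each cube of level $j$ contains at most $B\Lambda^{-3/2}$ cubes of level $j+1$ that meet $X_j$.*

*(b) Summing over the cubes $I$ of level $j$ that meet $X_j$,*
$$\sum_I\ \sup_{(e,t)\in5I}\langle e,b\rangle^2\lesssim B^9R^2r_j.$$

*Proof:* Divide $X$ into $O(\log N)$ classes of the form $s/2<|\langle e,b\rangle|\le s$, and a last class on which $|\langle e,b\rangle|\le s$ for some $s\le1/N$.

We next use a standard regularization, cf. [21]. Call a set $Y$ *uniform* if there are numbers $m_1,\dots,m_J$ such that every cube of level $i\in\{1,\dots,J\}$ meeting $Y$ contains between $m_i$ and $2m_i$ cubes of level $i+1$ meeting $Y$.

Every nonempty finite set has a uniform subset of relative size $\gtrsim(\log N)^{-J}$. To find it, for $i=J,\dots,1$, sort the occupied cubes of level $i$ by the dyadic size of their number of occupied children, and keep the class containing the most points. Deleting whole cubes preserves uniformity at finer levels. Repeated extraction partitions each of our classes into $(\log N)^{O(1)}$ uniform sets.

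Let $Y$ be one of these sets, and let $n_i$ be the number of cubes of level $i$ meeting it. Since $n_{i+1}\ge m_in_i$ and $|Y|<N^2$, there is a least $j\le J$ with $m_j\le B/\Lambda^2$. Assign $Y$ to $X_j$. There are only $(\log N)^{O(1)}$ sets $Y$, so (a) follows.

For $1\le i\le j$, minimality gives $n_i\le(\Lambda^2/B)^{j-i}n_j$, and hence
$$n_ir_{i-1}\le B\Lambda^{2J}n_jr_j\le B^8n_jr_j.$$
The case $i=1$ shows that $1\le B^8n_jr_j$.

Choose one point of $Y$ in each occupied cube of level $j$. By Lemma II.2, these points have variation $O(B^8n_jr_j)$. At least half of them occur with the same sign in the definition of $X$. Passing to their frame vectors, we obtain $G\subseteq F$ with
$$|G|\ge n_j/(2L),\qquad 1+\sigma(G)\lesssim B^8n_jr_j.$$

Outside the last class, the choice of $b$ gives $s|G|/2\le R\sqrt{1+\sigma(G)}$. Therefore
$$s^2n_j\lesssim B^8R^2r_j.$$
This also holds in the last class, where $s^2n_j^2\lesssim1\le B^8n_jr_j$. Moreover, $r_j^2n_j\lesssim Nr_j\lesssim R^2r_j$ by (4).

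If a cube $I$ of level $j$ meets $Y$, then $|\langle e,b\rangle|\lesssim s+r_j$ on $5I$. Summing over these cubes, and then over $Y$, proves (b). ∎

### C. Construction of the test function

Fix $1\le j\le J$. Take a smooth nonnegative partition of unity $\{\chi_I\}$ indexed by the cubes of level $j$, with $\chi_I$ supported in $3I$ and with derivatives of order $k$ bounded by $O(r_j^{-k})$.

If $3I$ misses $X_j$, put $m_I(t)=1$. Otherwise, by Lemma IV.3(a), the $t$-coordinates of $X_j\cap3I$ lie in $O(B\Lambda^{-3/2})$ intervals of length $r_{j+1}$. Triple these intervals and repeat them with period $r_j/\Lambda$. The resulting set has density $O(\Lambda^{-1/2})\le1/2$.

Mollify the indicator of its complement with a bump supported in $(-r_{j+1},r_{j+1})$, and divide by the mean. This gives a function $m_I(t)$ with period $r_j/\Lambda$ and mean one. It vanishes on the original intervals and satisfies $0\le m_I\le2$ and $|m_I^{(k)}|\lesssim r_{j+1}^{-k}$. Hence
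$$M_j(e,t)=\sum_I\chi_I(e,t)\,m_I(t)$$
vanishes on $X_j$, and its derivatives of order $k\ge0$ are $O(r_{j+1}^{-k})$.

Let $\psi_0(x)=B^d\rho(Bx)$, where $\rho$ is a fixed radial bump supported in $\mathbb B$ with integral one. Define
$$\Psi_0=\mathcal R\psi_0,\qquad\Psi_j=\Psi_0M_1\cdots M_j.$$
These functions are supported in $|t|\le1/B$, and $\Psi_J$ vanishes at every $\pm z_i$. The derivatives of $\Psi_{j-1}$ of order $k$ are $O(Br_j^{-k})$. Let $\Phi_j$ be the even part of
$$\Psi_j-\Psi_{j-1}=\sum_I\chi_I\Psi_{j-1}\,(m_I-1).\tag{11}$$

The function $\Phi_j$ oscillates faster in $t$ than it varies in $e$. This makes it nearly the Radon transform of a function with small support.

**Lemma IV.4.** *There is a smooth real function $\psi_j$, supported in $\|x\|\le1/10$, such that $\int\psi_j$ and $\|\mathcal R\psi_j-\Phi_j\|_{C^1}$ are negligible, and $\|\partial_b\psi_j\|_2^2\lesssim B^{d+12}R^2$.*

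*Proof:* Write $\Phi=\Phi_j$ and $r=r_j$, and note that $1/r\le N^{O(1)}$. Let $\widehat\Phi(e,\omega)$ be the Fourier transform in $t$. By (11), $|\partial_e^k\partial_t^l\Phi|\lesssim Br^{-k}(B/r)^l$. Since $\Phi$ is supported in $|t|\le1/B$, it follows that for all $k,l,A$,
$$|\partial_e^k\partial_\omega^l\widehat\Phi(e,\omega)|\lesssim r^{-k}B^{-l}(1+r|\omega|/B)^{-A}.\tag{12}$$

*Low frequencies.* The Fourier series of $m_I-1$ has frequencies $n\Lambda/r$, $n\ne0$, with coefficients of modulus at most one. If $|\omega|\le\Lambda/(2r)$, then $|\omega-n\Lambda/r|\ge|n|\Lambda/(2r)$. The amplitude $\chi_I\Psi_{j-1}$ has derivatives of order $k$ bounded by $O(Br^{-k})$. Each integration by parts in $t$ therefore gains a factor $O(1/(|n|\Lambda))$.

Sum over $n$ and over the $O(N)$ cubes with $m_I\ne1$. We conclude that $\widehat\Phi$ and $\partial_e\widehat\Phi$ are uniformly negligible for $|\omega|\le\Lambda/(2r)$.

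*Inversion.* Let $\theta:\mathbb R\to[0,1]$ be smooth and even, zero on $[-1/4,1/4]$, and one outside $[-1/2,1/2]$. Define
$$\widehat w(\omega e)=\theta(r\omega/\Lambda)\,\widehat\Phi(e,\omega).$$
Since $\Phi$ is real and even, this defines a real Schwartz function $w$ with $\int w=0$. By the slice theorem and the low frequency estimate, $\|\mathcal Rw-\Phi\|_{C^1}$ is negligible.

*Localization.* On the support of $\widehat w$ we have $\|\xi\|\ge\Lambda/(4r)$. By (12), an angular derivative costs a factor $O(1/(r\|\xi\|))$, and a radial derivative costs $O(1/B+r/\Lambda)$. Differentiating the coefficients produced by polar coordinates costs $O(1/\|\xi\|)$. All three factors are $O(1/\Lambda)$, so
$$|\partial^k\widehat w(\xi)|\lesssim\Lambda^{-k}(1+r\|\xi\|/B)^{-A}.$$
Integration by parts now gives, for every $k$,
$$|w(x)|+\|\nabla w(x)\|\lesssim(B/r)^{d+1}(\Lambda\|x\|)^{-k}.$$

Let $\psi_j$ be $w$ times a fixed smooth cutoff that equals one for $\|x\|\le1/20$ and vanishes for $\|x\|\ge1/10$. By the last estimate, the integral of $w-\psi_j$, the $L^2$ norm of its gradient, and the $C^1$ norm of its Radon transform are all negligible.

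*Energy.* Use polar coordinates, the inequality $|\omega|^{d+1}\le(B/r)^{d+1}(1+|r\omega/B|^{2d+2})$, and Plancherel's theorem in $t$:
$$\|\partial_bw\|_2^2\lesssim\iint\langle e,b\rangle^2|\omega|^{d+1}|\widehat\Phi|^2\,d\omega\,de\lesssim B^2\Big(\frac Br\Big)^{d+1}\int_{\operatorname{supp}\Phi}\langle e,b\rangle^2\,de\,dt.$$
The support of $\Phi$ lies in the sets $\pm5I$ with $I$ meeting $X_j$. Each of these meets $Z$ in measure $O(r^d)$. By Lemma IV.3(b), the last integral is $O(B^9R^2r^{d+1})$, as required. ∎

*Proof of Theorem IV.1:* Let $\psi=\psi_0+\dots+\psi_J$. Then $\int\psi=1+o(1)$ and $\|\partial_b\psi\|_2\lesssim B^{d/2+6}R$.

The function $\Psi_0+\sum_j\Phi_j$ is the even part of $\Psi_J$. It vanishes at every $z_i$, so $\mu$ annihilates it. Its difference from $\mathcal R\psi$ is even, supported in $|t|\le1/10$, and negligible in $C^1$. By Lemma IV.2, $\mu(\mathcal R\psi)$ is negligible. Hence (10) gives $1\lesssim\Delta B^{d/2+6}R$. ∎

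## V. Families of frames

**Corollary V.1.** *Let $\varepsilon>0$. Every admissible frame of sufficiently large size $N$ satisfies, for every ordering $p$,*
$$E_\infty(F)\le N^{\varepsilon}\,\frac{\sqrt{1+\sigma(F,p)}}N\qquad\text{and}\qquad E_\infty(F)\le N^{-\frac12-\frac1{2(d-1)}+\varepsilon}.$$

*Proof:* The first bound follows from Theorem II.3 and (4). For the second, suppose that $m\ge1$ and that $F$ is covered by $O(r^{-m})$ balls of radius $r$ whenever $N^{-1/m}\le r\le1$. Apply Lemma II.2 to dyadic cubes down to side about $N^{-1/m}$, followed by singletons. This gives
$$\sigma(F)\lesssim N^{1-1/m}\log N.\tag{13}$$
The covering hypothesis always holds with $m=d-1$. ∎

Traveling salesman estimates such as (13) were applied to $\Sigma\Delta$ quantization by Wang [22]. The second bound in the corollary shows that the white noise exponent can be improved for every sequence of admissible frames.

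**Corollary V.2.** *Fix $m\ge1$ and $C>0$, and put $h=N^{-1/m}$. Let $F$ be admissible. Suppose that $F$ is covered by $Cr^{-m}$ balls of radius $r$ for each $r\in[h,1]$, and that no ball of radius $h$ contains more than $C\log N$ of its vectors. Then $E_2(F)^2$ and $E_\infty(F)^2$ both equal $N^{-1-1/m+o(1)}$.*

*Proof:* By (4) and (13), $R(F)^2\gtrsim N/(h\log N)$. Conversely, in any ordering of $G\subseteq F$, every run of $\lfloor C\log N\rfloor+1$ vectors has variation at least $h$. Thus $1+\sigma(G)\gtrsim|G|h/\log N$, and so $R(F)^2\lesssim(N\log N)/h$. Apply Theorem II.3. ∎

**Example V.3 (Frames for $\mathbb R^2$).** *Every sequence of normalized tight frames for $\mathbb R^2$ has optimal error $N^{-1+o(1)}$, however irregularly its vectors are placed. This follows from Corollary V.1 and $R(F)\le N$.*

**Example V.4 (Random frames).** *Let the $e_n$ be independent and uniform on the sphere. By the law of large numbers, $F$ is admissible with $\alpha=1/(2d)$ with probability tending to one. Put $h=N^{-1/(d-1)}$. Chernoff's bound, applied to the $O(N)$ caps of radius $3h$ centered on an $h$-net, verifies the occupancy hypothesis of Corollary V.2 with $m=d-1$. With probability tending to one, therefore,*
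$$E_2(F)^2=N^{-1-\frac1{d-1}+o(1)}.$$
*With uniform dither and a quantizer that does not saturate, consistent reconstruction has expected MSE $O(N^{-2})$ [9]. For $d\ge3$, no choice of offsets allows a linear decoder to match this.*

## VI. Comparison of PCM with $\Sigma\Delta$

For harmonic frames and $K=1$, the factor $N^{o(1)}$ can be removed by a sinusoidal offset, in the spirit of [15], [16].

Let $m=\lfloor d/2\rfloor$, and let $e(\theta)$ have coordinates $\sqrt{2/d}\cos k\theta$ and $\sqrt{2/d}\sin k\theta$ for $1\le k\le m$, together with $1/\sqrt d$ when $d$ is odd. For $N>d$, the harmonic frame is $e_n=e(2\pi n/N)$, $0\le n<N$.

**Theorem VI.1.** *Let $K=1$, $\Omega=3m+1$, and $\tau_n=2\cos(2\pi\Omega n/N)$. For the harmonic frame there are vectors $g_n$ such that (1) satisfies*
$$\sup_{x\in\mathbb B}\|x-\widetilde x\|\le\frac{2\pi d(3d+2)}N.$$

*Proof:* Put $y(\theta)=\langle x,e(\theta)\rangle$ and $\tau(\theta)=2\cos\Omega\theta$. Since $|y|\le1$, the function $\tau-y$ changes sign in each interval $(k\pi/\Omega,(k+1)\pi/\Omega)$, $0\le k<2\Omega$. It has degree $\Omega$, so it has exactly one zero $\theta_k$ in each.

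The numbers $z_k=e^{i\theta_k}$ are the roots of the monic polynomial $z^\Omega(\tau-y)$. The $2m$ coefficients following its leading coefficient vanish. By Newton's identities, $\sum_kz_k^j=0$ for $1\le j\le2m$. Averaging over the $\theta_k$ is therefore exact for trigonometric polynomials of degree at most $2m$. The mean of $y(\theta)e(\theta)$ is $x/d$, so
$$x=\frac d{2\Omega}\sum_kU(\theta_k),\qquad U(\theta)=\tau(\theta)e(\theta).\tag{14}$$

Let $a_0=k\pi/\Omega$, and let $a_1<\dots<a_l$ be the sample angles inside the $k$th interval. Write $q(a_i)$ for the quantized coefficient at $a_i$. The number $\epsilon_i=\frac12-(-1)^kq(a_i)/\delta$ lies in $\{0,1\}$. It is one if $a_i<\theta_k$ and zero if $a_i>\theta_k$. Hence
$$U(a_0)+\sum_i\epsilon_i\big(U(a_i)-U(a_{i-1})\big)=U(\widetilde\theta_k),\qquad|\widetilde\theta_k-\theta_k|\le2\pi/N.$$

Define $\widetilde x$ by substituting these values in (14). It is affine in the $q_n$, and it can be written linearly because $q_0=-\delta/2$ throughout $\mathbb B$. Finally, $e\perp e'$ and $\|e'\|\le m$ give $\|U'\|\le2\Omega$. The error is therefore at most $4\pi d\Omega/N$. ∎

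This bound has the same order in $d$ and $N$ as the uniform one-bit $\Sigma\Delta$ estimate for harmonic frames in [1]. For general normalized tight frames, Corollary V.1 replaces the variation in (2) by its square root, at the cost of $N^{o(1)}$. Thus, in fixed dimension, reaching the exponent guaranteed by (2) does not require feedback.

This comparison concerns the estimate (2), and $\Sigma\Delta$ schemes retain other advantages. They attain (2) with the canonical dual frame. At higher order and with Sobolev duals, they achieve error $O(N^{-r})$ on smooth frame paths [23], which no scheme (1) can do for $r>1$.

## VII. Conclusion

For a fixed dimension and quantizer, and for every admissible frame, the best PCM scheme with offsets and linear reconstruction has error $N^{o(1)}/R(F)$ on the unit ball. No assumption on the quantization noise is involved. Frame variation, which supplies an upper bound for $\Sigma\Delta$, determines the optimal exponent for these memoryless schemes.

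We have not determined the true size of the factor $N^{o(1)}$, the sharp dependence on $d$ and $\delta$, or the optimum when the canonical dual frame must be used.

## Appendix I. Proof of Lemma IV.2

By an even partition of unity in $e$, we may assume that $\Phi$ is supported where $|\langle e,a\rangle|\ge1/2$, for some unit vector $a$. The function $\Theta(e,t)=\langle e,b\rangle\Phi(e,t)$ is odd. Replacing $(c_i,z_i)$ by $(-c_i,-z_i)$ and adjusting $c_0$ preserves $c_i\Theta(z_i)$, and preserves $f$ almost everywhere. So we may assume that $\langle u_i,a\rangle\ge0$ for all $i$.

Choose $y$ uniformly from $\{y\perp a:\|y\|\le1/10\}$. If $\langle u_i,a\rangle>0$, the line $y+sa$ crosses the $i$th hyperplane at
$$s_i=\frac{t_i-\langle y,u_i\rangle}{\langle u_i,a\rangle}.$$
Call $i$ *active* if $\Theta(z_i)\ne0$. Active indices have $|s_i|\le2/5$.

Let $i$ be active, and let $k\ne i$ satisfy $\langle u_k,a\rangle>0$. With $\lambda=\langle u_k,a\rangle/\langle u_i,a\rangle$, we have $u_k-\lambda u_i\perp a$ and
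$$(s_i-s_k)\langle u_k,a\rangle=\langle y,u_k-\lambda u_i\rangle-(t_k-\lambda t_i).$$
Put $\gamma=\|u_k-\lambda u_i\|+|t_k-\lambda t_i|$. Since $u_i$ and $u_k$ are unit vectors and $\lambda>0$, we have $|1-\lambda|\le\gamma$. It follows that $\|z_k-z_i\|\le3\gamma$.

For any $\theta>0$, the displayed affine function of $y$ has modulus at most $\theta\gamma$ with probability $O(\theta)$. There are $O(N^2)$ pairs. Hence, with probability at least $3/4$, all these pairs satisfy
$$|s_i-s_k|\gtrsim N^{-2}\|z_i-z_k\|.$$
Also, $\Delta\le1$ gives $\|f\|_{L^1(\mathbb B)}\lesssim1$. By Markov's inequality, $\int_{-1/2}^{1/2}|f(y+sa)|\,ds\lesssim1$ with probability at least $3/4$. Fix $y$ with both properties.

Set $\phi(s_k)=\Theta(z_k)$ at the crossings in $(-1/2,1/2)$, and set $\phi(\pm1/2)=0$. These values are consistent, and their piecewise linear interpolant has Lipschitz constant $O(N^2\|\Phi\|_{C^1})$. Therefore
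$$|\mu(\Phi)|=\Big|\sum_{|s_k|<1/2}c_k\phi(s_k)\Big|=\Big|\int_{-1/2}^{1/2}\phi'(s)f(y+sa)\,ds\Big|\lesssim N^2\|\Phi\|_{C^1}.\qquad∎$$
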